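# Soft Landing of a Point-Mass UAV on a Maneuvering Platform from a Single Bearing: Thrust Threshold and Asymptotic Landing Range

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when a UAV can be guaranteed to land, in finite time and with zero relative velocity, on a platform of unknown motion when it measures only the bearing to the platform's center. The UAV is a point mass with known attitude, deterministic guidance and no limit on its sampling or switching rate. It must remain in a glide cone of half-angle below $45^\circ$. Its acceleration is bounded by $U$, the platform's acceleration and jerk by $D$ and $J$, and the bearing error by $\nu$. For finite $J$ and sufficiently small $\nu$, landing from hover is possible if and only if $U>D$, as it is under full state measurement. When the initial height is known within a factor of two, the largest height from which landing can be guaranteed is asymptotic to
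$$\frac{(U-D)^3}{3072\,\nu J^2}$$
as $\nu\to0$ and then $U/D\to1$. The constant is sharp. Without a jerk bound, the threshold moves. For some $\kappa>1$, no law succeeds when $U\le\kappa D$, even with exact bearings, whereas $U\ge8D$ suffices at every height under one fixed, small noise level.

**Keywords:** Bearing-only guidance, Estimation and filtering, Output feedback, Differential games, UAVs.

## 1 Introduction

A camera gives the direction to a landing pad much more reliably than the distance to it. Landing methods for moving platforms therefore usually draw on further information. Visual servoing schemes use the optical flow of a textured deck [4, 5], and Alves et al. [6] recently derived a feasibility test for one such controller under unsaturated actuation. Cooperative schemes use sensors on the platform. Building on Riccati observers for bearings [3], Bouazza et al. [1] estimate the relative state from the bearing, the deck normal and the Inertial Measurement Units (IMUs) of both vehicles. Melis et al. [2] remove the need for the normal. Both results require the platform's inertial data and persistent excitation. Neither closes the loop, and [1] lists landing control and robustness to an imperfect link as open directions.

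Without platform data, bearings determine the target's motion when it is polynomial of known degree and the observer maneuvers suitably [7]. Deliberate excitation has accordingly been used for target following [8, 9]. Worst-case guarantees are known for a turn-based pursuit game with bearings, in which the players have no inertia and the distance is reduced to the step size [10]. To our knowledge, it was not known whether one bearing suffices for a soft landing on a freely maneuvering platform, or what thrust and camera accuracy this requires.

In this work, we address these questions for a point-mass UAV with known attitude, confined to a glide cone. We allow deterministic laws with arbitrarily fast sampling and switching. The UAV receives no platform data, range, apparent size or optical flow of the deck, and no excitation is assumed. There are three results.

1. If the platform's jerk is bounded and the noise is small enough, any acceleration advantage suffices. Up to its boundary, the set of initial states covered is the set from which full state feedback lands for every jerk bound (Theorem 1).
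2. For a small advantage and small noise, landing can be guaranteed only below a critical height, which we determine to leading order (Theorem 2).
3. If the jerk is unbounded, a bearing requires a strictly larger acceleration ratio than full state measurement. With small noise, the ratio 8 suffices at every height (Theorem 3).

Several ingredients are classical. The comparison of control sets follows Pontryagin [11]. The finite-difference bound goes back to Landau [12], and alternating splines and moving averages are standard extremal tools of approximation theory [13]. We also use unit-vector control [14] and a rescaling similar to the zooming of quantized control [15].

Section 2 fixes notation and definitions, and Section 3 states the model. Section 4 constructs the guidance law. Section 5 gives the matching obstruction and the resulting limits, and Section 6 concludes. The lemmas are proved in the Appendix.

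## 2 Preliminary Material

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $e_3$ points upward. We write $p=(x,z)\in\mathbb R^2\times\mathbb R$, and likewise $u=(u_x,u_z)$ for other vectors. A *state* is a pair $(p,\dot p)\in\mathbb R^6$.

Fix $\theta\in(0,\pi/4)$. The glide cone and the hover sets are
$$\mathcal C=\{p:\|x\|\le z\tan\theta\},\qquad H(R)=\{(ze_3,0):R/2\le z\le R\}.$$
Let $\mathcal C^*$ be the set of unit vectors within angle $\pi/2-\theta$ of $e_3$. Then $n^\top p\ge0$ for $n\in\mathcal C^*$ and $p\in\mathcal C$, and every unit vector of $\mathcal C$ lies in $\mathcal C^*$.

For nonzero vectors $p,q$, expanding the squares gives
$$\left\|\frac p{\|p\|}-\frac q{\|q\|}\right\|\le\frac{\|p-q\|}{\sqrt{\|p\|\|q\|}}.\tag{1}$$

### 2.2 Guidance and Landing Definitions

Consider the system
$$\ddot p=u-a,\qquad \|u\|\le U,\tag{2}$$
with an unknown input $a$ and a measured output $y$.

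**Definition 1 (Guidance law).** A *law* is a deterministic rule with decision times $0=s_0<s_1<\cdots$. At $s_k$, it uses the record of $y$ on $[0,s_k]$ to choose $s_{k+1}$ and a measurable input $u$ on $[s_k,s_{k+1})$. A *run* is a closed-loop solution with admissible $a$ and $y$.

**Definition 2 (Guaranteed landing).** A law *lands from* a set $X$ of states if, on every run starting in $X$, there is a finite $T\le\sup_k s_k$ such that
$$p(t)\in\mathcal C\setminus\{0\}\ \text{ for } t<T,\qquad p(T)=\dot p(T)=0.$$

A law may depend on $X$ and on all the bounds of the problem. Its memory and computation are unrestricted.

## 3 Problem description

Let $p$ be the position of the UAV relative to the platform's center, in inertial axes. It obeys (2), where $u$ and $a$ are the accelerations of the UAV and the platform. The platform may rotate: $\mathcal C$ stays above the deck as long as the tilt is less than $\pi/2-\theta$.

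The platform acceleration is admissible if
$$\|a(t)\|\le D,\qquad \|a(t)-a(s)\|\le J|t-s|,\tag{3}$$
where $D>0$ and $0<J\le\infty$. For $J=\infty$, the second condition is replaced by measurability.

The output is the bearing, rotated into inertial axes. It is admissible if $\|y\|=1$ and
$$\big\|y-p/\|p\|\big\|\le\nu\quad\text{whenever }p\ne0.\tag{4}$$
No regularity of the noise is assumed. A law that lands for one value of $\nu$ also lands for smaller values.

Let $\varepsilon=(U-D)/D$ be the relative margin. Working *in units $\rho$* means taking $\rho$ as the unit of length and $\sqrt{\rho/D}$ as the unit of time. The parameters then become
$$(U,D,J,\nu)\longmapsto\big(1+\varepsilon,\ 1,\ J\sqrt{\rho/D^3},\ \nu\big).\tag{5}$$
Thus a descent leaves the noise level unchanged and makes the platform appear smoother. This allows exact touchdown despite persistent noise.

## 4 Cascade guidance design

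The design has three parts. A short lateral maneuver estimates the range. A fast loop holds the line of sight vertical. A slow loop bounds the vertical velocity and decides whether to descend or brake.

### 4.1 Range observer

Fix an integer $N\ge4$ and a step $\ell>0$. Let $w$ be the piecewise linear function with values $w_k$ at times $k\ell$, where
$$w_k=(-1)^k\ \ (2\le k\le N-1),\qquad w_k=\tfrac12(-1)^k\ \ (k=1,N),$$
and $w_k=0$ otherwise. Put $c_k=(w_{k-1}-2w_k+w_{k+1})/\ell$.

A *probe* started at time $0$ chooses a unit vector $e\perp y(0)$. It applies $u=U\operatorname{sign}(w)\,e$ on $[0,(N+1)\ell]$ and returns $\hat r$, defined by
$$\frac1{\hat r}=\frac{\sum_{k=0}^{N+1}c_k\,e^\top y(k\ell)}{U\int|w|}.\tag{6}$$
Its accuracy is governed by the dimensionless quantity
$$\Gamma(\rho)=\frac{\min\{D,\ (6\nu\rho J^2)^{1/3}\}}{U}.\tag{7}$$

**Lemma 1.** *Let $0<\gamma_0<\gamma<1$, and let $X$ be a compact set of states on which $0<\|p\|\le\rho$. There exist $C,\nu_0>0$, independent of $J$, with the following property. If $0<\nu\le\nu_0$ and $\Gamma(\rho)\le\gamma_0$, some probe of duration at most $C\sqrt\nu$ satisfies*
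$$\big|\|p(0)\|/\hat r-1\big|\le\gamma$$
*on every run starting in $X$.*

### 4.2 Line-of-sight controller

Reserving a fixed share of the thrust for lateral control would lose the threshold $U>D$. We use one unit-vector feedback for both tasks.

Work in units with $D=1$, and let $\zeta=x/z$ be the image coordinate. For a command $\sigma\in\{-1,+1\}$, set
$$s=\dot\zeta+k\zeta,\qquad n=(-s/\beta,\ \sigma),\qquad u=U\,n/\|n\|.\tag{8}$$
The feedback is sampled with period $\sqrt\nu$. The value of $\zeta$ is read from $y$, its derivative is replaced by a backward difference, and $u=0$ during the first period.

**Lemma 2.** *Let $0<\varepsilon_1<\varepsilon$. For every sufficiently small $\tau>0$, and then every sufficiently small $\delta>0$, there exist $k,\beta,\nu_0>0$ with the following property. Suppose that $0<\nu\le\nu_0$ and that initially*
$$\tfrac12\le z\le1,\qquad |\dot z|\le\sqrt{2\varepsilon},\qquad\|\zeta\|,\|\dot\zeta\|\le\delta.$$
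*Then, for every measurable $a$ with $\|a\|\le1$, the sampled feedback (8) gives $\|\zeta\|\le3\delta$ on $[0,\tau]$, and*
$$\|\zeta(\tau)\|,\|\dot\zeta(\tau)\|\le\delta/3,\qquad \sigma\big(\dot z(\tau)-\dot z(0)\big)\ge\varepsilon_1\tau.\tag{9}$$

### 4.3 Velocity observer and descent

Keep $D=1$ and fix $K\in(1,2]$. The descent begins with a probe, which ends at a time $t_0$. It continues in cycles $[t_j,t_{j+1}]$.

From the probe ending at $t_j$, set $\rho_j=2K\hat r/(K+1)$. The probes will be accurate enough to ensure
$$\rho_j/K\le z(t_j)\le\rho_j.\tag{10}$$
Cycle $j$ is executed in units $\rho_j$. It applies (8) with a command $\sigma_j$ for time $\tau$, and then performs a probe.

For $i<j$ and $L=t_j-t_i$, integration by parts gives
$$L\,\dot z(t_j)=z(t_j)-z(t_i)+\int_{t_i}^{t_j}(t-t_i)(u_z-a_z)\,dt.\tag{11}$$
If (10) holds and $|\dot z(t_0)|\le\tau\sqrt{\rho_0}$, each of the numbers
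$$\begin{gathered}
\frac1L\Big(\frac{\rho_j}K-\rho_i+\int_{t_i}^{t_j}(t-t_i)u_z\,dt\Big)-\frac L2\qquad(i<j),\\
\int_{t_0}^{t_j}(u_z-1)\,dt-\tau\sqrt{\rho_0}
\end{gathered}\tag{12}$$
is therefore a lower bound for $\dot z(t_j)$. Let $v_j$ be the largest of them. With a constant $b_1>0$, the command is
$$\sigma_j=-1\ \text{ if }v_j\ge-b_1\sqrt{\rho_j/K},\qquad\sigma_j=+1\ \text{ otherwise}.\tag{13}$$

**Lemma 3.** *Let $U>D$ and $b=\sqrt{2\varepsilon}$. Suppose that $K\in(1,2]$ satisfies*
$$E:=(K-1)b+2\sqrt{\Big(K-\frac1K\Big)\Big(1+\frac{(K-1)b^2}4\Big)}<\frac b{\sqrt K},\tag{14}$$
*and let $0<\gamma_0<(K-1)/(K+1)$. There exist $\delta_0,\nu_0>0$, depending only on $\varepsilon,\theta,K,\gamma_0$, with the following property. If $0<\nu\le\nu_0$ and $\Gamma(KR)\le\gamma_0$, the descent law, suitably tuned, lands from the set of states within distance $\delta_0$ of $H(R)$ in units $R$.*

**Remark 1.** Condition (14) holds for every $U>D$ when $K$ is close to $1$. The probes serve only to ensure (10). If the height is also measured, one can take $\rho_j=z(t_j)$. The same proof then gives landing for every $U>D$ and small $\nu$, even when $J=\infty$.

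### 4.4 Approach and landing

For $U>D$, let $\mathcal V$ be the set of initial states of paths $q:[0,\infty)\to\operatorname{int}\mathcal C$ that are eventually constant and satisfy $\operatorname{ess\,sup}\|\ddot q\|<U-D$. These are the states that the spare acceleration can bring to rest inside the cone. They include all hover states.

**Theorem 1 (Thrust threshold).**

*(a) Let $U>D$ and $J<\infty$. For every compact $X\subset\mathcal V$, there exist $\nu_0>0$ and a law that lands from $X$ whenever $\nu\le\nu_0$.*

*(b) Let $U>D$, and take a state outside the closure of $\mathcal V$. For all sufficiently large $J$, no law lands from it, even with exact state measurement.*

*(c) If $U\le D$, no law lands from a hover state, for any $J$, even with exact state measurement.*

*Proof.* Use units with $D=1$.

(a) Choose $K$ and $\gamma_0$ as in Lemma 3. Since $J<\infty$, we have $\Gamma(\rho)\to0$ as $\nu\to0$ for every $\rho$. It therefore suffices to steer $X$, within the cone, to within distance $\delta_0$ of $(e_3,0)$.

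For each state of $X$, choose a path $q$ as in the definition of $\mathcal V$. Prolong it slowly along a segment so that it comes to rest at $e_3$. Choose $\eta>0$ with $\|\ddot q\|\le\varepsilon-\eta$, and consider
$$e=p-q,\qquad s=\dot e+e,\qquad u=\ddot q-(1+\eta)\frac{s}{\max\{\beta,\|s\|\}}.$$
This feedback is Lipschitz in the state and satisfies $\|u\|\le U$.

For $\beta<\eta/2$, the tube $\|e\|\le\beta$, $\|s\|\le\beta$ is invariant. Indeed, $\dot e=s-e$, and $\frac d{dt}\|s\|\le-\eta+2\beta$ where $\|s\|=\beta$. Reduce $\beta$ so that $4\beta<\delta_0$ and the closed $2\beta$-neighborhood of the path lies in $\operatorname{int}\mathcal C$. Finitely many open balls of radius $\beta/4$ about the initial states of such paths cover $X$.

To implement the feedback, start a probe at every multiple of a small time $\Delta$. Apply Lemma 1 on a compact neighborhood of the finitely many tubes. For small $\nu\le\Delta^2$, each probe has duration and relative error at most $\Delta^2$. Then $\hat r y$ estimates $p$ to $O(\Delta^2)$, and its backward difference estimates $\dot p$ to $O(\Delta)$.

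Coast between the first two probes. Then select a path whose initial state is within $\beta/3$ of the estimate. For small $\Delta$, such a path exists and the true state lies in its tube. Between subsequent probes, use the feedback with $s$ frozen at its latest estimate.

On the finite horizon of the path, the applied input differs from the ideal feedback by $O(\Delta)$ in $L^1$. Grönwall's inequality keeps the state within $O(\Delta)$ of the tube. For small $\Delta$, the UAV thus stays in the cone and reaches the set of Lemma 3.

(b) Suppose that landing from a given state is possible for arbitrarily large $J$. Put $h=2/J$, extend $u$ by zero to $t<0$, and let
$$a(t)=\frac1{Uh}\int_{t-h}^tu.$$
This acceleration is admissible. On every interval $I$ of the run, $\|\int_I(a-u/U)\|\le h$, so $\|\int_I\ddot p\|\le\varepsilon|I|+h$. The last bound persists when $p$ is extended by zero after touchdown.

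Let $\bar p(t)$ be the mean of $p$ over $[t,t+\sqrt h]$. It lies in $\mathcal C$, is eventually zero, and has acceleration at most $\varepsilon+\sqrt h$. For fixed $\lambda\in(0,1)$ and small $h$, the path $\lambda\bar p+(1-\lambda)e_3$ therefore starts in $\mathcal V$. Letting $h\to0$ and then $\lambda\to1$ places the given state in the closure of $\mathcal V$.

(c) The constant acceleration $a=-e_3$ gives $\ddot z\ge0$. ∎

## 5 Limits of Bearing-Only Landing

The noise tolerance in Theorem 1 depends on the initial states. We now show that this dependence is unavoidable at small margins. For $U>D$, $\nu>0$ and $J<\infty$, define
$$R_c=\frac{(U-D)^3}{3072\,\nu J^2}.\tag{15}$$

### 5.1 Indistinguishable platform motions

By imitating a small fraction of the UAV's maneuvers, the platform can hide a relative range error $\gamma$. It can use this freedom to produce two closing speeds about $4\sqrt{\gamma RD}$ apart with identical measurements. The speeds at which the UAV is both descending and able to stop fill an interval of length $\sqrt{2(U-D)R}$.

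When $\gamma>\varepsilon/8$, the two speeds cannot both lie in this interval. A law that avoids a crash in one case must retreat in the other. The next lemma makes this precise and shows that the retreat can be forced indefinitely.

**Lemma 4.** *For every $\alpha>1$, there exists $\varepsilon_0=\varepsilon_0(\alpha,\theta)>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$, there is $\nu_0=\nu_0(\alpha,\varepsilon,\theta)>0$ such that no law lands from $(Re_3,0)$ in either of these cases:*

*(i) $J<\infty$, $0<\nu\le\nu_0$ and $R\ge\alpha R_c$;*

*(ii) $J=\infty$, $\nu\ge0$ and $R>0$.*

### 5.2 Results and discussion

**Theorem 2 (Landing range).** *For every $\eta\in(0,1)$, there exists $\varepsilon_0(\eta,\theta)>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$, there is $\nu_0(\eta,\varepsilon,\theta)>0$ such that, for all $0<\nu\le\nu_0$ and $0<J<\infty$:*

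*(a) if $R\le(1-\eta)R_c$, some law lands from $H(R)$;*

*(b) if $R\ge(1+\eta)R_c$, no law lands from $(Re_3,0)$, even when this initial state is known exactly.*

*Proof.* Part (b) is Lemma 4(i). For (a), fix $g$ with $(1-\eta)^{1/3}<g<1$, and define $K$ by $(K-1)/(K+1)=g\varepsilon/8$. Then $K-1/K=g\varepsilon/2+O(\varepsilon^2)$, so
$$E=\sqrt{2g\varepsilon}\,(1+O(\varepsilon)),\qquad b/\sqrt K=\sqrt{2\varepsilon}\,(1+O(\varepsilon)).$$
Hence (14) holds for small $\varepsilon$. Since $3072=6\cdot8^3$,
$$\Gamma(KR)\le\Big(\frac{KR}{R_c}\Big)^{1/3}\frac{U-D}{8U}\le\big(K(1-\eta)\big)^{1/3}\frac\varepsilon8=:\gamma_0.$$
For small $\varepsilon$ we have $\gamma_0<g\varepsilon/8$, and Lemma 3 applies. ∎

In this regime, halving the bearing error doubles the landing range, while doubling the spare acceleration multiplies it by eight. No law in the sense of Definition 1 improves on the cascade to leading order.

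**Theorem 3 (Unbounded jerk).** *Let $J=\infty$. There exist $\kappa>1$ and $\nu_0>0$, depending only on $\theta$, such that for every $R>0$:*

*(a) if $U\le\kappa D$, no law lands from $(Re_3,0)$, even with $\nu=0$;*

*(b) if $U\ge8D$ and $\nu\le\nu_0$, some law lands from $H(R)$.*

*Proof.* Part (a) follows from Lemma 4(ii) and Theorem 1(c).

For (b), we may assume $U=8D$. Then $b=\sqrt{14}$ and $\Gamma\equiv1/8$ for $\nu>0$. Take $K=1.3$ and $\gamma_0=1/8<3/23=(K-1)/(K+1)$. Since
$$E<3.21<3.28<b/\sqrt K,$$
Lemma 3 applies, with $\nu_0$ independent of $R$. ∎

By Remark 1, the obstruction in part (a) disappears when the height is measured. It is caused by the missing range information.

**Remark 2.** Theorem 3 also shows what a data link such as that of [1] provides. Suppose the UAV receives an estimate $\hat a$ in inertial axes, with $\|\hat a\|\le D$ and $\|a-\hat a\|\le d$, where $d>0$. Adding $\hat a$ as a feedforward term leaves an unknown input bounded by $d$. Thus $U\ge D+8d$ and $\nu\le\nu_0$ suffice at every height, with no excitation assumption. The error $d$ may combine bias, misalignment and delay. A pure delay $\Delta$ gives $d=J\Delta$.

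## 6 Conclusion

For a point-mass UAV and a platform of bounded jerk, one sufficiently accurate bearing permits exact soft landing with the same thrust threshold as full state measurement. At small margins and small noise, the missing range limits the landing height to $(U-D)^3/(3072\,\nu J^2)$ to leading order. Without a jerk bound, the critical ratio $U/D$ lies in $(1,8]$.

The exact value of that ratio remains open. The noise tolerances are not computed, and the law samples and switches increasingly fast near touchdown. Attitude dynamics, a finite camera rate and randomized laws are not covered.

## A Proofs

### Proof of Lemma 1

The distributional second derivative of $w$ consists of masses $c_k$ at the times $k\ell$. Hence
$$\sum_kc_kf(k\ell)=\int w\ddot f\tag{16}$$
whenever $\dot f$ is Lipschitz. Since $\int w=\ell\sum_k w_k=0$, this functional annihilates quadratics.

Let $W(t)=\int_0^tw$. It vanishes at both ends of the probe and at $k\ell$ for $2\le k\le N-1$. On each cell between two such interior nodes, $\int|w|=\ell/2$ and $\int|W|=\ell^2/6$. There are four other cells, so
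$$\int|w|=\frac{N\ell}2\big(1+O(1/N)\big),\qquad\int|W|=\frac{N\ell^2}6\big(1+O(1/N)\big).$$
Also $\sum_k|c_k|\le4N/\ell$. A direct bound and an integration by parts give
$$\Big|\int w\,e^\top a\Big|\le\min\Big\{D\int|w|,\ J\int|W|\Big\}.$$

Choose $\ell^2=\Lambda\nu\rho/U$, with $N$ and $\Lambda$ fixed as $\nu\to0$. The constants in the following remainders may depend on $N,\Lambda,X,\rho,U,D$, but not on $J$.

Put $r=\|p(0)\|$. By (4), $|e^\top p(0)|\le\nu r=O(\ell^2)$. During the probe, for some bounded constants $\alpha_1,\alpha_2$,
$$e^\top p(t)=\alpha_1t+O(\ell^2),\qquad r/\|p(t)\|=1+\alpha_2t+O(\ell^2).$$
Consequently,
$$r\,e^\top y(t)=e^\top p(t)+\alpha_1\alpha_2t^2+O(\ell^3)+\xi(t),\qquad|\xi(t)|\le\nu\rho.$$
Substitute this in (6) and use (16). The commanded acceleration contributes exactly $U\int|w|$, and the quadratic contributes nothing. Therefore
$$\Big|\frac r{\hat r}-1\Big|\le\big(1+O(1/N)\big)\Big(\min\Big\{\frac DU,\frac{J\ell}{3U}\Big\}+\frac8\Lambda\Big)+O(\ell),$$
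where the constant in $O(1/N)$ is absolute.

If $D/U\le\gamma_0$, choose $\Lambda$ so that $\gamma_0+8/\Lambda<\gamma$. Otherwise $6\nu\rho J^2\le\gamma_0^3U^3$, and $\Lambda=24/\gamma_0$ gives
$$\frac{J\ell}{3U}\le\frac{2\gamma_0}3,\qquad\frac8\Lambda=\frac{\gamma_0}3.$$
In both cases, taking $N$ large and then $\nu_0$ small makes the error at most $\gamma$. The duration $(N+1)\ell$ is $O(\sqrt\nu)$. ∎

### Proof of Lemma 2

Take $\tau$ so small that $1/4\le z\le2$ and $|\dot z|\le\sqrt{2\varepsilon}+1$ on $[0,\tau]$ for every input. Put $\eta=(\varepsilon-\varepsilon_1)/3$. Choose $M$ and $k\ge1$, and define $\beta$, so that
$$\frac{UM}{\sqrt{1+M^2}}\ge1+2\eta,\qquad2ke^{-k\tau/2}\le\frac18,\qquad\beta=\frac\delta{16M}.$$

First apply (8) continuously, with exact $\zeta$ and $\dot\zeta$. Differentiating $x=z\zeta$ twice gives
$$z\dot s=u_x-a_x+g,\qquad g=(kz-2\dot z)\dot\zeta-\ddot z\,\zeta.\tag{17}$$

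*Lateral motion.* Initially $\|s\|\le2k\delta$. As long as this bound holds, the equation $\dot\zeta=s-k\zeta$ gives $\|\zeta\|\le2\delta$ and $\|\dot\zeta\|\le4k\delta$. Hence $\|g\|=O(k^2\delta)<\eta$ for small $\delta$.

Where $\|s\|\ge M\beta$, equation (17) gives $z\frac d{dt}\|s\|\le-\eta$. The bound $\|s\|\le2k\delta$ thus persists. Moreover, $\|s\|\le M\beta=\delta/16$ after time $4k\delta/\eta$, which is at most $\tau/2$ for small $\delta$. It follows that
$$k\|\zeta(\tau)\|\le2k\delta e^{-k\tau/2}+\frac\delta{16}\le\frac{3\delta}{16},\qquad\|\dot\zeta(\tau)\|\le\frac\delta4.$$

*Vertical motion.* We have $n^\top(u-a)\ge\varepsilon\|n\|$ and $\|n\|\ge\max\{1,\|s\|/\beta\}$. By (17),
$$\sigma\ddot z\ge\varepsilon\|n\|+\frac{s^\top(z\dot s-g)}\beta\ge\varepsilon-\eta+\frac z{2\beta}\frac d{dt}\|s\|^2.$$
After integration by parts, the integral of the last term is $O(k^2\delta^2/\beta)=O(Mk^2\delta)$. Its magnitude is at most $\eta\tau$ for small $\delta$. Therefore
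$$\sigma\big(\dot z(\tau)-\dot z(0)\big)\ge(\varepsilon_1+\eta)\tau.$$

*Sampling.* Now fix $\tau,\delta,k,\beta$. For every input, $\ddot\zeta$ is bounded and $y$ determines $\zeta$ to $O(\nu)$. The sampled values of $\zeta$ and $\dot\zeta$ thus have error $O(\sqrt\nu)$ after the first period. Feedback (8) is Lipschitz in the state on the region considered. By Grönwall's inequality, the sampled and ideal trajectories differ by $O(\sqrt\nu)$, uniformly in $a$. The ideal bounds are strictly stronger than those claimed, so the lemma holds for small $\nu$. ∎

### Proof of Lemma 3

Work in units $R$. Choose constants with
$$\gamma_0<\gamma_1<\gamma_2<\frac{K-1}{K+1},\qquad\sqrt KE<b_1<b_2<b,\qquad\frac{b_2^2}2<\varepsilon_1<\varepsilon.$$
Put
$$c=\tfrac12\big(b_1/\sqrt K-E\big),\qquad c_1=\tfrac12\big(\varepsilon_1-b_2^2/2\big).$$
We choose $\tau,\delta,\delta_0,\nu_0$ small, in this order, with $\delta\le\tau$ and with each probe lasting at most $\tau^2$ in its own units. The constants in $O(\cdot)$ are independent of these four parameters, of $J$ and of the cycle.

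Define the scale-invariant speed $\omega=\dot z/\sqrt z$. A subscript $j$ denotes a value at $t_j$. We prove by induction that (10) holds, together with
$$\|\zeta_j\|\le\delta,\qquad\sqrt{\rho_j}\,\|\dot\zeta_j\|\le\delta,\qquad z_j\le1+2\tau,\qquad|\omega|\le b_2\ \text{ on }[t_0,t_j].\tag{18}$$
For $j=0$, apply Lemma 1 with $(\gamma_1,\gamma_2)$ to the first probe. For small $\delta_0$ and $\nu_0$, this gives (10), (18), $z_0\le1+\tau$ and $|\omega_0|\le\tau$.

*Step 1: one cycle.* Assume (10) and (18) at $t_j$. Lemma 2 applies in units $\rho_j$. In these units, the subsequent probe starts in a fixed compact set. Its range is at most $(1+O(\tau))\rho_j\le(1+O(\tau))K$, at which $\Gamma\le\gamma_1$. Lemma 1 gives a relative error of at most $\gamma_2$.

The ratio of $z_{j+1}$ to the probed range is $1+O(\tau)$. Hence $|z_{j+1}/\hat r-1|\le(K-1)/(K+1)$, which is (10) at $t_{j+1}$.

After the probe, $\|\zeta\|,\|\dot\zeta\|\le\delta/2$ in units $\rho_j$. Since $\rho_{j+1}\le Kz_{j+1}\le4\rho_j$, the two lateral bounds in (18) also hold at $t_{j+1}$.

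Next, $\dot\omega=(\ddot z-\omega^2/2)/\sqrt z$. Thus $\omega$ varies by at most $C_1\tau$ during the cycle, for a constant $C_1$. More precisely, in units $\rho_j$ and with time measured from $t_j$,
$$\omega_{j+1}-\omega_j=z_j^{-1/2}\big(\dot z(\tau)-\dot z(0)-\tau\omega_j^2/2\big)+O(\tau^2).$$
Here $z_j\le1$ and $|\omega_j|\le b_2$. By (9), for small $\tau$,
$$\sigma_j(\omega_{j+1}-\omega_j)\ge c_1\tau.\tag{19}$$

*Step 2: observer error.* We claim that
$$0\le\dot z_j-v_j\le(E+O(\tau))\sqrt{z_j}.\tag{20}$$
The left inequality follows from the construction of (12). For the right one, set
$$A=K-1/K,\qquad B=1+(K-1)b^2/4,\qquad\lambda=\sqrt{A/B}.$$
By (18), $\sqrt{z(t)}\le\sqrt{z_j}+b(t_j-t)/2$ on $[t_0,t_j]$. If $L=t_j-t_i=\lambda'\sqrt{z_j}$, then (10)–(12) give
$$\dot z_j-v_j\le\frac{(1-1/K)z_j+(K-1)z_i}L+L\le\Big(\frac A{\lambda'}+(K-1)b+B\lambda'\Big)\sqrt{z_j}.$$
The last bracket equals $E$ at $\lambda'=\lambda$.

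Suppose that $t_j-t_0\ge\lambda\sqrt{z_j}$. The height at time $t_j-\lambda\sqrt{z_j}$ is $O(z_j)$, so the cycle containing that time has length $O(\tau)\sqrt{z_j}$. Some $i$ therefore gives $\lambda'=\lambda+O(\tau)$, which proves (20).

Otherwise, use the last number in (12). Its error is at most
$$2(t_j-t_0)+2\tau\sqrt{\rho_0}\le(2\lambda+O(\tau))\sqrt{z_j}.$$
Since $B\ge1$, we have $2\lambda\le2\sqrt{AB}\le E$, and (20) follows again.

Combining (10), (13) and (20) yields, for small $\tau$,
$$\sigma_j=-1\ \Rightarrow\ \omega_j\ge-b_1,\qquad\quad\omega_j\ge-c\ \Rightarrow\ \sigma_j=-1.\tag{21}$$

*Step 3: closing the induction.* We carry along the bounds
$$-b_1-C_1\tau\le\omega_j\le\max\{\tau-jc_1\tau,\ -c+C_1\tau\},\tag{22}$$
which hold at $j=0$.

For the lower bound, a braking cycle increases $\omega$ by (19). A descending cycle starts with $\omega_j\ge-b_1$ by (21), and loses at most $C_1\tau$.

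For the upper bound, a cycle with $\omega_j\ge-c$ decreases $\omega$ by at least $c_1\tau$. Any other cycle ends with $\omega\le-c+C_1\tau$. Thus (22) passes to $j+1$.

For small $\tau$, (22) gives $-b_2\le\omega\le(1+C_1)\tau\le b_2$ throughout the cycle. It also shows that $\omega$ can be positive only in cycles with $j\le(1+C_1)/c_1$. These cycles raise $z$ by $O(\tau^2)$ in total, so $z\le1+2\tau$. This proves the remaining parts of (18).

*Step 4: touchdown.* By (22), eventually $\omega\le-c/2$, that is, $\frac d{dt}\sqrt z\le-c/4$. Since $z>0$ in every cycle, $T=\lim t_j$ is finite. Since $t_{j+1}-t_j\ge\tau\sqrt{\rho_j}$, we have $\rho_j\to0$.

During cycle $j$, $\|p\|=O(\rho_j)$ and $\|\dot p\|=O(\sqrt{\rho_j})$. Hence $p(T)=\dot p(T)=0$. Finally, $\|\zeta\|\le3\delta\le\tan\theta$ throughout, so the UAV stays in $\mathcal C$. ∎

### Proof of Lemma 4

Choose $g>1$ with $g^3<\alpha$. Then choose $\eta\in(0,1/2)$ so small that
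$$g^3<\alpha(1-\eta)^2,\qquad c:=\sqrt g\,(1-3\eta/2)-1>0.$$
Put $\gamma=g\varepsilon/8$. The constants in $O(\cdot)$ depend only on $\alpha$ and $\theta$.

Suppose that a law lands from $(Re_3,0)$. Call an initial segment of a run *stalled* if it contains no touchdown and ends with $\|p\|\ge R$ and $p^\top\dot p=0$. The segment of length zero is stalled.

We show that every stalled segment extends to another whose final range is larger by a factor of at least $1+c^2/2$. Iteration then makes the ranges tend to infinity. So do the final times, because the acceleration is bounded. The union of the segments is an admissible run that never lands, which is a contradiction.

Take a stalled segment, shift its final time to $0$, and work in units $\|p(0)\|$. Put $n_0=p(0)\in\mathcal C^*$. In case (i), (5) and (15) give
$$\nu J^2\ge\alpha\varepsilon^3/3072.\tag{23}$$
By reducing $\nu_0$, we can therefore make $J$ exceed any prescribed function of $\varepsilon$, uniformly over stalled segments. In particular, assume $1/J\le\varepsilon^2$. In case (ii), read $1/J$ as $0$.

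*Step 1: a braking bound.* Before touchdown, every run of the law satisfies
$$n^\top\dot p\ge-\sqrt{2\varepsilon\,n^\top p}-4/J\qquad\text{for all }n\in\mathcal C^*.\tag{24}$$
To see this at a time $t$, continue the run by moving $a$ to $n$ within time $2/J$ and holding it there. Then
$$n^\top\dot p(t+s)\le n^\top\dot p(t)+4/J+\varepsilon s.$$
If (24) failed, $n^\top p$ would become negative while $n^\top\dot p$ was still negative. The UAV would leave $\mathcal C$ without landing.

Let $v=\dot p(0)$, which is orthogonal to $n_0$. If $v\neq0$, the unit vector $n=n_0\sin2\theta-(v/\|v\|)\cos2\theta$ makes an angle $\pi/2-2\theta$ with $n_0$, so it lies in $\mathcal C^*$. Applying (24) gives
$$\|\dot p(0)\|\le\frac{\sqrt{2\varepsilon}+4/J}{\cos2\theta}=O(\sqrt\varepsilon).$$

*Step 2: a reference run.* Continue the stalled segment by moving $a$ to zero within time $1/J$ and holding it there, with exact bearings. Denote this acceleration by $a^0$ and the resulting trajectory by $q$. On $[0,6\sqrt\gamma]$,
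$$q=n_0+O(\varepsilon),\qquad\dot q=O(\sqrt\varepsilon).\tag{25}$$
In particular, no touchdown occurs on this interval. After time $1/J$, we have $\|\ddot q\|\le U$.

Set
$$h=\frac{2\gamma U}{(1-\eta)J},\qquad q_h(t)=\frac1h\int_{-h/2}^{h/2}q(t+s)\,ds,$$
with $q_h=q$ in case (ii). For small $\varepsilon$, $1/J+h\le\sqrt\gamma$. On $[\sqrt\gamma,5\sqrt\gamma]$, the function $q_h$ therefore satisfies (25) and
$$\|\ddot q_h\|\le U,\qquad\|q_h-q\|\le\frac{Uh^2}{24},\qquad\|q_h^{(3)}\|\le\frac{2U}h.\tag{26}$$
The last bound is used only in case (i).

*Step 3: two runs with the same measurements.* Let $m_0$ be the $C^1$ function that vanishes on $(-\infty,1]$ and has $m_0''=-1$ on $(1,2)$ and $m_0''=1$ on $(2,5)$. Then $|m_0|\le1$ and $m_0'(5)=2$. Convolve it with a smooth probability density supported in $[0,\eta]$ and multiply by $1-\eta$. This gives a smooth function $m$ on $[0,5]$ with
$$m=0\text{ on }[0,1],\qquad|m|\le1,\qquad|m''|\le1-\eta,\qquad m'(5)\ge2-3\eta.$$

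On $[0,5\sqrt\gamma]$, define
$$\mu(t)=\gamma\,m(t/\sqrt\gamma),\qquad d=\mu q_h,\qquad p^\pm=q\pm d,\qquad a^\pm=a^0\mp\ddot d,$$
with $d=0$ on $[0,\sqrt\gamma]$. Both $p^\pm$ solve (2) with the input $u$ of the reference run. We check that both are admissible with its measurements.

By (25) and (26),
$$\|\ddot d\|=\|\ddot\mu q_h+2\dot\mu\dot q_h+\mu\ddot q_h\|\le1-\eta+O(\varepsilon)\le1.$$
In case (i), the product rule also gives
$$\|d^{(3)}\|\le2\gamma U/h+C_\varepsilon=(1-\eta)J+C_\varepsilon,$$
where $C_\varepsilon$ is independent of $J$. This is at most $J$ once $J$ is large. Since $a^0=0$ after time $\sqrt\gamma$, both $a^\pm$ satisfy (3).

Next, $p^\pm=(1\pm\mu)q\pm\mu(q_h-q)$. In case (ii), the bearings of $p^\pm$ and $q$ coincide. In case (i), (1), (26) and (23) bound their difference by
$$(1+O(\varepsilon))\frac{\gamma Uh^2}{24}=(1+O(\varepsilon))\frac{g^3\varepsilon^3}{3072(1-\eta)^2J^2}\le(1+O(\varepsilon))\frac{g^3\,\nu}{\alpha(1-\eta)^2}.$$
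This is at most $\nu$ for small $\varepsilon$. Hence $y=q/\|q\|$ satisfies (4) for both trajectories. The law is deterministic, so it applies the same input, and both $p^\pm$ are runs.

*Step 4: forced retreat.* At time $t_1=5\sqrt\gamma$,
$$n_0^\top(\dot p^+-\dot p^-)=2\sqrt\gamma\,m'(5)+O(\varepsilon^{3/2})\ge(1+c)\sqrt{2\varepsilon}-O(\varepsilon^{3/2}).$$
Applying (24) to $p^-$ gives $n_0^\top\dot p^-(t_1)\ge-\sqrt{2\varepsilon}-O(\varepsilon^{3/2})$. Therefore
$$n_0^\top\dot p^+(t_1)\ge c\sqrt{2\varepsilon}-O(\varepsilon^{3/2}).$$

Continue the run $p^+$ by moving $a$ to $-n_0$ within time $2/J$ and holding it there, with exact bearings. Whatever the input,
$$n_0^\top\dot p(t_1+s)\ge n_0^\top\dot p^+(t_1)-4/J-\varepsilon s.$$
Thus $n_0^\top p$ increases from $1+O(\varepsilon)$ to at least $1+c^2-O(\varepsilon)$, which exceeds $1+c^2/2$ for small $\varepsilon$.

By assumption, this run eventually lands. Its range after time $0$ therefore attains a maximum, of at least $1+c^2/2$, at a positive time before touchdown. At that time $p^\top\dot p=0$. Truncating the run there gives the required stalled extension. ∎
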